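# Online Submodular Minimization with Combinatorial Constraints: From Linear Oracles to Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by repeated routing, segmentation and data selection, we study online minimization of nondecreasing submodular costs over a family of feasible subsets of $n$ elements. Offline, a linear optimization oracle for the family yields an $O(\sqrt n\log n)$-approximation. To our knowledge, no efficient online algorithm has matched this guarantee. We give a polynomial-time algorithm whose expected cost, for every horizon, is at most $O(\sqrt{n/\log n})$ times that of the best fixed feasible set, plus $O(n^2)$. This factor is optimal, and it improves on the offline one. A second algorithm adapts to the family and attains the factor $O(v^{2/3})$ for paths and cuts in graphs with $v$ vertices. Both algorithms handle weakly DR-submodular and delayed costs, whereas no factor is attainable under bandit feedback. Our main tool is the approximate subgradient used by Lin et al. (2022) for unconstrained problems, which we evaluate at an auxiliary set that is never played. As a by-product, we close the logarithmic gap in the problem of approximating a monotone submodular function everywhere from value queries.

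## 1 Introduction

Many learning systems repeatedly choose a combinatorial object, such as a route or a cut, before its cost is known. When costs are linear, an optimization oracle for the feasible family gives an efficient no-regret algorithm (Kalai and Vempala, 2005). An approximation oracle also suffices, provided that the benchmark is scaled by its approximation factor (Kakade et al., 2009). Linear costs, however, cannot express shared resources or economies of scale, and these reductions do not extend to nonlinear costs.

We consider the standard model of such effects. In round $t$, an agent chooses $S^t$ from a family $\mathcal C\subseteq 2^{[n]}$ and pays $f_t(S^t)$, where $f_t$ is nondecreasing and submodular. The agent then receives a value oracle for $f_t$. Even a single known cost is hard to minimize over $\mathcal C$. The agent's total cost is therefore compared with $\rho$ times that of the best fixed member of $\mathcal C$, and the aim is to make $\rho$ as small as possible.

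Without constraints, Hazan and Kale (2012) obtained $\rho=1$ by gradient descent on the Lovász extension, and Lin et al. (2022) extended the method to nonsubmodular and delayed costs. The constrained problem was introduced by Jegelka and Bilmes (2011), who converted three kinds of offline algorithms into online ones. For general submodular costs on cuts, spanning trees and perfect matchings, their factors are linear in the number of vertices.

The strongest general offline method is not among those three kinds. Goemans et al. (2009) approximate $f(S)$ within a factor $O(\sqrt n\log n)$ by the square root of a linear function, which one call to a linear oracle minimizes. Online, the agent faces a sum of such square roots, which the oracle cannot minimize. Replacing each cost by the sum of its singleton values loses a factor $n$, and the Lovász relaxation can have integrality gap $n$. This leaves the following question:

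<p align="center"><b>Are the offline approximation factors for constrained submodular minimization attainable online?</b></p>

We show that the optimal factor for general constraints is attainable online, as is the offline factor for shortest paths. Our starting point is the principle behind the analysis of Lin et al. (2022). The vector of marginal gains along a chain need not be an exact subgradient. It is enough that the vector accounts for the agent's cost and charges the comparator at most a multiple of its own cost. We use this vector to pay for an auxiliary set $R^t$, which need not be feasible. A linear learner then chooses a feasible set and is charged only for its elements outside $R^t$.

**Contribution.** For every family with a linear oracle and every integer $1\le r\le n$, we obtain the factor $O(\sqrt{n/r})$ with $O(3^rn)$ queries per round and regret $O(n^2)$. The trade-off is optimal, and $r=\lceil\log n\rceil$ gives the factor $O(\sqrt{n/\log n})$ in polynomial time. We then define the *width* $\kappa$ of a family and obtain the factor $O(\kappa)$. Finally, we show that delays affect only the additive term, while bandit feedback rules out every factor. The table compares these results with the best earlier bounds known to us. For graphs, $n$ counts edges and $v$ counts vertices.

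| Family | Earlier, offline | Earlier, online | This paper, online | Lower bound |
|---|---|---|---|---|
| Any, with a linear oracle | $O(\sqrt n\log n)$ | $n$ | $O(\sqrt{n/\log n})$ | $\Omega(\sqrt{n/\log n})$ |
| Source–sink cuts | $O(\min\{\sqrt n\log n,v\})$ | $O(v)$ | $O(\min\{\sqrt{n/\log n},v^{2/3}\})$ | $\Omega(\sqrt{n/\log n})$ |
| Source–sink paths | $\tilde O(v^{2/3})$ | $O(v)$ | $O(v^{2/3})$ | $\Omega((v/\log v)^{2/3})$ |

Several ingredients come from earlier work. The linear bounds in Proposition 3.3 are due to Edmonds (1970), Nemhauser et al. (1978) and El Halabi and Jegelka (2020). The linear learner is that of Kalai and Vempala (2005). Our budgets resemble randomized rent-or-buy thresholds (Karlin et al., 1994). Svitkina and Fleischer (2011) gained a factor $\sqrt{\log n}$ from events of inverse-polynomial probability in specific offline problems, and our lower bounds use their construction and that of Goel et al. (2009). The new ingredients are the budget rule with its change-of-measure analysis and the gradient method for families of small width.

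**Notation.** We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. The indicator vector of $S$ is $\chi_S$, and $w(S)=\sum_{i\in S}w_i$ for $w\in\mathbb R^n$. Marginal gains are denoted by $f(i\mid A)=f(A\cup\{i\})-f(A)$. The positive part $(\cdot)^+$ acts entrywise, $\|\cdot\|$ is the Euclidean norm, and $P_{[0,1]^n}$ is the Euclidean projection onto the cube. We assume $n\ge2$.

## 2 Related Work

Offline, constraints change the complexity of submodular minimization sharply. Svitkina and Fleischer (2011) proved an $\Omega(\sqrt{n/\log n})$ bound under a cardinality lower bound, and matched it with an algorithm that may violate the constraint by a constant factor. Iwata and Nagano (2009) treated covering constraints, Goel et al. (2009) treated paths, trees and matchings, and Jegelka and Bilmes (2017) treated cuts. Iyer et al. (2013) developed algorithms based on linear upper bounds. For the special case of label costs, Tang and Zhang (2012) obtained the factor $O(v^{2/3})$ for cuts. The problem of approximating a monotone submodular function on all sets was posed by Goemans et al. (2009). Their $O(\sqrt n\log n)$ bound was followed by other constructions with factor $\tilde O(\sqrt n)$ (Badanidiyuru et al., 2012; Cohavi and Dobzinski, 2017). The lower bound is $\Omega(\sqrt{n/\log n})$ (Svitkina and Fleischer, 2011).

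Online, the closest work is that of Jegelka and Bilmes (2011). Their algorithms need a rounding scheme for the Lovász relaxation, surrogate costs whose sums can be minimized exactly, or label costs. The framework of Dudík et al. (2017) covers nonlinear costs, but it needs an essentially exact optimizer over some fixed range of solutions. Approximate regret is much better understood for submodular maximization (Streeter and Golovin, 2008; Si Salem et al., 2024), where the techniques are different. Yang et al. (2025) improved the delay dependence in the bandit results of Lin et al. (2022), still without constraints.

## 3 Preliminaries and Technical Background

This section describes the costs and constraints, recalls the linear bounds supplied by a chain, and defines the regret.

### 3.1 Costs and constraints

**Definition 3.1.** Fix $\alpha\in(0,1]$. A function $f:2^{[n]}\to[0,1]$ is *admissible* if $f(\emptyset)=0$, $f$ is nondecreasing, and $f$ is $\alpha$-weakly DR-submodular, that is,
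$$f(i\mid A)\ge\alpha f(i\mid B)\quad\text{whenever }A\subseteq B\text{ and }i\notin B.$$

The case $\alpha=1$ is submodularity. None of our algorithms needs to know $\alpha$.

**Assumption 3.2.** The family $\mathcal C$ is nonempty. A *linear oracle* returns a minimizer of $w(S)$ over $S\in\mathcal C$ for any $w\in\mathbb R^n_+$.

**Example 3.1 (Routing and segmentation).** The elements are the edges of a graph with a source and a sink. The family consists either of the source–sink paths or of the *cuts*, meaning the edge sets that meet every such path. Submodular costs model links that share a provider, or image boundaries of similar appearance. The oracle computes a shortest path or a minimum cut.

**Example 3.2 (Data selection).** The elements are documents, $f(S)$ is the cost of annotating the vocabulary of $S$, and $\mathcal C=\{S:|S|\ge k\}$. The oracle sorts the weights.

### 3.2 Linear bounds based on a chain

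For $R\subseteq[n]$, the *chain vector* of $f$ at $R$ is given by
$$g_i=f(i\mid R\cap[i-1]),\qquad i\in[n].$$
It takes $O(n)$ queries to compute. Its entries in $R$ are those of the approximate subgradient of Lin et al. (2022) at $\chi_R$. Its other entries give an upper bound on $f$. The following proposition is proved in Appendix A.

**Proposition 3.3.** Let $f$ be admissible and let $g$ be its chain vector at $R$. Then $g\in[0,1]^n$, and for every $S\subseteq[n]$,
$$g(R)=f(R),\qquad g(S\cap R)\le\tfrac1\alpha f(S).\tag{1}$$
Let $w$ vanish on $R$, with either $w_i=g_i$ for all $i\notin R$ or $w_i=f(\{i\})$ for all $i\notin R$. Then
$$f(S)\le f(R)+\tfrac1\alpha w(S)\quad\text{for every }S\subseteq[n].\tag{2}$$

### 3.3 Online constrained minimization

An adversary fixes admissible costs $f_1,\dots,f_T$ in advance. In round $t$, the agent plays $S^t\in\mathcal C$. In the *full information* setting, which is our default, the agent may then query $f_t$ at arbitrary sets. Let $S_\star$ minimize $\sum_tf_t$ over $\mathcal C$, and let $\mathrm{OPT}=\sum_tf_t(S_\star)$. The *$\rho$-regret* is
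$$\mathcal R_\rho(T)=\sum_{t=1}^Tf_t(S^t)-\rho\cdot\mathrm{OPT}.$$
For fixed $\alpha$, a factor $\rho$ is *attainable* if some algorithm runs in polynomial time, counting each oracle call as one step, and satisfies $\mathbb E[\mathcal R_\rho(T)]\le\mathrm{poly}(n)\,T^{1-c}$ for a constant $c>0$.

## 4 Online Approximation Algorithms

We first describe a subroutine and then build two algorithms from it. The proofs are in Appendices B–D.

### 4.1 The general framework

A *rule* outputs, after each round $t$, a set $R^t$ and a vector $w^t\in[0,1]^n$ that satisfy Eq. (2) for $f_t$. Its output may depend on the costs and on its own parameters, but not on the agent's plays. Informally, the rule buys $R^t$ as a bundle and rents out the remaining elements at the prices $w^t$.

Time is divided into *epochs*. Within an epoch, we run one linear learner per rule and combine the learners by exponential weights. The epoch closes once every rule has become expensive, as measured by the threshold
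$$\Gamma=4n^2.$$

> **Algorithm 1: One epoch with rules $1,\dots,J$**
>
> 1. **Initialization:** set $c_j=L_j=0$ and $W_j=0\in\mathbb R^n$ for $j\in[J]$. Draw $\xi\in\mathbb R^n$ with independent exponential entries of mean $2n$.
> 2. **For** each round $t$ of the epoch, perform steps 3–6.
> 3. For each $j$, let $S^t_j$ be the oracle's answer to $(W_j-\xi)^+$.
> 4. Play $S^t=S^t_j$ with probability proportional to $e^{-L_j}$.
> 5. For each $j$, obtain $(R^t_j,w^t_j)$ from rule $j$. Add $f_t(R_j^t)$ to $c_j$, add $w^t_j$ to $W_j$, and add $f_t(S^t_j)$ to $L_j$.
> 6. Close the epoch if $\Phi:=\min_j\{c_j+\min_{S\in\mathcal C}W_j(S)\}\ge\Gamma$.

Lemma B.2 shows that an epoch costs $O(\Gamma/\alpha)$ in expectation. It remains to design rules under which epochs rarely close unless $S_\star$ has paid a comparable amount.

### 4.2 General constraints

The *budget rule* with budgets $b\in\mathbb R^n_+$ keeps counters $G_i$, which are zero at the start of the epoch. In round $t$, it sets
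$$R^t=\{i:G_i<b_i\},\qquad g^t=\text{the chain vector of }f_t\text{ at }R^t,\qquad w^t_i=g^t_i\,\mathbf 1(i\notin R^t),\tag{3}$$
and then adds $g^t$ to $G$. Thus an element stays in the bundle until its marginal gains exhaust its budget.

To see why this helps, let $\alpha=1$, give every element the same budget $b$, and suppose that $S_\star$ has paid at most $V$. The bundles cost about $nb$ in total. By Eq. (1), at most $V/b$ elements of $S_\star$ exhaust their budgets, and each of them is charged at most $V$ in rent. The sum $nb+V^2/b$ equals $2V\sqrt n$ at $b=V/\sqrt n$.

To go below $\sqrt n$, we give a few random elements much larger budgets. For an integer $1\le r\le n$ and a scale $V>0$, let $p=\sqrt{r/n}$ and
$$b_i=\frac Vr\,(p+Z_i),\qquad\mathbb P(Z_i=0)=1-p,\qquad\mathbb P(Z_i=k)=p\,2^{-k}\ \ (k\ge1),\tag{4}$$
where $Z_1,\dots,Z_n$ are independent.

> **Algorithm 2: Online Random Budgets**
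>
> 1. **Initialization:** an integer $1\le r\le n$; set $J=2\cdot3^r$ and $V=\frac{\Gamma}{28}\sqrt{r/n}$.
> 2. **For** each epoch, draw $J$ fresh independent budget vectors from Eq. (4), and run Algorithm 1 with the corresponding budget rules.

**Theorem 4.1.** Suppose that Assumption 3.2 holds and the costs are admissible. Algorithm 2 makes $O(3^rn)$ value queries and $O(3^r)$ calls to the linear oracle per round. For every $T\ge1$, it satisfies
$$\mathbb E[\mathcal R_\rho(T)]\le\frac{72n^2}{\alpha}\qquad\text{with}\qquad\rho=\frac{504}{\alpha^2}\sqrt{\frac nr}.$$

**Remark 4.2.** With $r=\lceil\log n\rceil$, the factor $O(\sqrt{n/\log n})$ is attainable for submodular costs over every family with a linear oracle. Theorem 5.1 shows that this is optimal. Every played set is feasible, and the horizon need not be known.

The budget rule does not refer to $\mathcal C$. Running it on copies of one function therefore approximates that function on all sets at once.

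**Corollary 4.3.** Let $f:2^{[n]}\to\mathbb R_+$ be nondecreasing and submodular with $f(\emptyset)=0$, and let $1\le r\le n$ be an integer. In time $3^r\mathrm{poly}(n)$, one can construct from value queries a function $\hat f$ such that, with probability at least $1-2^{-n}$,
$$f(S)\le\hat f(S)\le30\sqrt{n/r}\,f(S)\quad\text{for all }S\subseteq[n].$$
The function $\hat f$ is the minimum of $3^r\mathrm{poly}(n)$ affine functions with nonnegative coefficients.

**Remark 4.4.** For $r=\lceil\log n\rceil$, this improves the factor of Goemans et al. (2009) by $\log^{3/2}n$ and matches the lower bound of Svitkina and Fleischer (2011). Our construction is randomized, whereas that of Goemans et al. is deterministic. One oracle call per affine function minimizes $\hat f$ over $\mathcal C$, so the same improvement holds for offline constrained minimization.

### 4.3 Constraints of small width

In a dense graph, $\sqrt n$ is of order $v$, which is far from the offline factor for paths. The following parameter captures the relevant structure.

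**Definition 4.5.** The family $\mathcal C$ has *width at most* $\kappa\ge1$ if, for all disjoint $B,H\subseteq[n]$, at least one of the following holds.

1. Some $S\in\mathcal C$ avoids $H$ and has $|S\setminus B|\le\kappa$.
2. Some $y\in\mathbb R^n_+$ vanishes on $B$, has $\|y\|_1\le\kappa$, and satisfies $y(S)\ge1$ for every $S\in\mathcal C$ that avoids $H$.

When the first alternative fails, a vector $y$ as in the second can be found in polynomial time. Indeed, it suffices to minimize $\|y\|_1$ over nonnegative $y$ that vanish on $B$ and satisfy $(y+\chi_H)(S)\ge1$ for all $S\in\mathcal C$. The linear oracle separates these constraints, so the ellipsoid method applies (Grötschel et al., 1988).

**Proposition 4.6.** Every family has width at most $\sqrt n$. In a directed or undirected graph with $v$ vertices and no parallel edges, the source–sink paths and the cuts both have width at most $v^{2/3}$.

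Our second algorithm keeps a point $x\in[0,1]^n$ and thresholds it to obtain a bundle $B$, which stays fixed for an epoch. If the bundle was expensive, its chain vector serves as the gradient. If the rent was expensive, Definition 4.5 supplies the gradient. Keeping $x$ fixed matters here, because it lets the linear learner compete with the best completion of $B$ for the whole epoch.

> **Algorithm 3: Epoch Approximate Gradient Descent**
>
> 1. **Initialization:** $x=0$ and $\theta=1/(2\kappa)$.
> 2. **For** each epoch, perform steps 3–7.
> 3. Set $B=\{i:x_i\ge\theta\}$. Run Algorithm 1 with the single rule $R^t=B$, $w^t_i=f_t(\{i\})\mathbf 1(i\notin B)$.
> 4. When the epoch closes, let $F$ be the sum of its costs, and let $D=\min_{S\in\mathcal C}\sum_{i\in S\setminus B}F(\{i\})$.
> 5. If $F(B)\ge\Gamma/2$, let $g$ be the chain vector of $F$ at $B$, and set $\ell(z)=\sum_{i\in B}g_iz_i/F(B)$.
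> 6. Otherwise, set $H=\{i\notin B:F(\{i\})\ge D/\kappa\}$, find $y$ as in Definition 4.5, and set $\ell(z)=(1-y^\top z)/\kappa$.
> 7. Update $x\leftarrow P_{[0,1]^n}(x-\theta\nabla\ell)$.

The required values of $F$ can be accumulated with $O(n)$ queries per round. Lemma D.1 shows that step 6 is well defined.

**Theorem 4.7.** Suppose that Assumption 3.2 holds, the costs are admissible, and $\mathcal C$ has width at most $\kappa$. Algorithm 3 runs in polynomial time per round. For every $T\ge1$, it satisfies
$$\mathbb E[\mathcal R_\rho(T)]\le\frac{180\kappa^2n^3}{\alpha}\qquad\text{with}\qquad\rho=\frac{72\kappa}{\alpha^2}.$$

**Remark 4.8.** For submodular costs, this gives the factor $O(v^{2/3})$ for paths and cuts. For paths, it matches the offline result of Goel et al. (2009). For cuts with general submodular costs, we do not know of an earlier bound of this order, even offline.

## 5 Lower Bounds and Restricted Feedback

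We now examine the optimality of these factors and the role of the feedback. The proofs are in Appendix E.

### 5.1 Full information setting

The next theorem is a quantitative online form of known offline lower bounds (Svitkina and Fleischer, 2011; Goel et al., 2009; Jegelka and Bilmes, 2017).

**Theorem 5.1.** Let $r\ge1$ and $m\ge2$ be integers, and consider either of the following cases.

1. We have $n=rm^2$ and $\rho=m/24$. The family is either $\{S:|S|\ge rm\}$ or the cuts of a graph formed by $rm$ internally disjoint source–sink paths with $m$ edges each.
2. We have $\rho=m^2/56$. The family consists of the source–sink paths of a certain simple graph with $v=rm^3+m+2$ vertices.

For every randomized algorithm that plays or queries at most $2^{4r}$ sets in $T$ rounds, there is an admissible submodular $f$ such that $\mathbb E[\mathcal R_\rho(T)]\ge T/4$ when $f_1=\dots=f_T=f$.

**Remark 5.2.** In the first case, $\rho=\sqrt{n/r}/24$, so the exponential dependence on $r$ in Theorem 4.1 is necessary. If a factor is attainable, its regret falls below $T/4$ after polynomially many rounds and queries. Taking $r$ to be a sufficiently large multiple of $\log m$ gives the last column of the table in Section 1.

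### 5.2 Delayed and bandit feedback settings

In the *delayed* setting, the oracle for $f_t$ arrives at the end of round $t+d_t$, and the delays are fixed in advance. In the *bandit* setting, the agent observes only $f_t(S^t)$.

**Theorem 5.3.**

1. Suppose that $d_t\le d$ for all $t\le T$. Then Theorems 4.1 and 4.7 hold for delayed versions of the algorithms, with the same factors and with the regret bounds multiplied by $d+1$. The value of $d$ need not be known.
2. Let $n$ be even, $\mathcal C=\{S:|S|\ge n/2\}$ and $T\le\frac12\binom n{n/2}$. For every bandit algorithm, there are admissible submodular costs with $\mathbb E[\mathcal R_\rho(T)]\ge T/2$ for all $\rho$.

**Remark 5.4.** Under the assumption $d_t=o(t^\gamma)$ with $0<\gamma<1$ of Lin et al. (2022), the first part gives regret $O(\mathrm{poly}(n)T^\gamma)$. The second part shows that their bandit guarantees have no counterpart under general constraints.

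## 6 Concluding Remarks

The best attainable factor for online submodular minimization over general families with a linear oracle is $\Theta(\sqrt{n/\log n})$, which is also the best offline factor. For paths, we determined the attainable factor in terms of the number of vertices up to $(\log v)^{2/3}$. Both upper bounds use the chain vector to pay for an auxiliary set and leave feasibility to a linear learner.

Two questions remain open. For cuts, the best factor in terms of $v$ lies between $\sqrt{v/\log v}$ and $v^{2/3}$. We also do not know whether an arbitrary offline algorithm for a particular family can be converted, in polynomial time, into an online algorithm with the same factor.

## A Proofs of Propositions 3.3 and 4.6

### A.1 Proof of Proposition 3.3

Since $f$ is nondecreasing with values in $[0,1]$, we have $g\in[0,1]^n$. The sum $g(R)$ telescopes to $f(R)$. Weak DR-submodularity gives
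$$g(S\cap R)\le\frac1\alpha\sum_{i\in S\cap R}f(i\mid S\cap R\cap[i-1])=\frac1\alpha f(S\cap R)\le\frac1\alpha f(S),$$
which proves Eq. (1). Next,
$$f(S)\le f(R\cup S)=f(R)+\sum_{i\in S\setminus R}f\bigl(i\mid R\cup(S\cap[i-1])\bigr).$$
The term indexed by $i$ is at most $f(i\mid A)/\alpha$ for any $A\subseteq R$. Taking $A=R\cap[i-1]$ or $A=\emptyset$ proves Eq. (2). ∎

### A.2 Proof of Proposition 4.6

If the first alternative of Definition 4.5 fails for $\kappa=\sqrt n$, then $y=\chi_{[n]\setminus B}/\sqrt n$ satisfies the second.

For paths, we use the layering argument of Even and Tarjan (1975). Let $\kappa=v^{2/3}$. Delete the edges in $H$, give length zero to those in $B$, and give length one to the rest. If the sink is within distance $\kappa$ of the source, the first alternative holds.

Otherwise, the distance to the sink is at least $k=\lfloor\kappa\rfloor+1$, and it may be infinite. Let $v_j$ be the number of vertices at distance $j$. Since $\sum_{j=0}^{k-1}(v_j+v_{j+1})\le2v$, some $j<k$ has $v_j+v_{j+1}\le2v/k$. Let $K$ consist of the undeleted edges that leave the set of vertices at distance at most $j$. Each of these edges has length one and leads from distance $j$ to distance $j+1$. Hence $K$ avoids $B\cup H$, and
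$$|K|\le v_jv_{j+1}\le(v/k)^2\le\kappa.$$
Every source–sink path that avoids $H$ meets $K$, so $y=\chi_K$ satisfies the second alternative.

For cuts, apply the same argument with $B$ and $H$ exchanged. One outcome is a path $P$ that avoids $B$ and has $|P\setminus H|\le\kappa$. Every cut that avoids $H$ meets $P\setminus H$, so $y=\chi_{P\setminus H}$ satisfies the second alternative. The other outcome is a set $K$ of at most $\kappa$ edges that avoids $B\cup H$ and meets every path avoiding $B$. Then $B\cup K$ is a cut that satisfies the first alternative. ∎

## B Cost Analysis for Algorithm 1

Throughout this section, the parameters of the rules are fixed. The sequences $(R^t_j,w^t_j)$ and the length of the epoch are then deterministic. We number the rounds of the epoch $1,\dots,\tau$. The epoch may either close or be cut short by the horizon.

The first lemma is the multiplicative bound of Kalai and Vempala (2005). We include a proof because our oracle accepts only nonnegative weights.

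**Lemma B.1.** For each $j$,
$$\mathbb E\sum_{t=1}^\tau w^t_j(S^t_j)\le2\min_{S\in\mathcal C}\sum_{t=1}^\tau w^t_j(S)+\Gamma.$$

*Proof.* Drop the index $j$ and write $W^t=\sum_{s\le t}w^s$. For $c\in\mathbb R^n$, let $M(c)$ be the union of $\{i:c_i<0\}$ and the oracle's answer to $c^+$. This set minimizes $c(A)$ over all supersets $A$ of members of $\mathcal C$. The learner's set in round $t$ is contained in $M(W^{t-1}-\xi)$.

Induction on $\tau$, using the optimality of $M$, gives
$$-\xi(M(-\xi))+\sum_{t=1}^\tau w^t(M(W^t-\xi))\le(W^\tau-\xi)(M(W^\tau-\xi)).$$
Since $\xi\ge0$, it follows that
$$\sum_{t=1}^\tau w^t(M(W^t-\xi))\le\min_{S\in\mathcal C}W^\tau(S)+\|\xi\|_1.$$
The event that $\xi\ge w^t$ entrywise has probability $e^{-\|w^t\|_1/(2n)}\ge1/2$. Conditionally on this event, $\xi-w^t$ has the original law of $\xi$. Since $w^t\ge0$, we obtain
$$\mathbb E[w^t(M(W^t-\xi))]\ge\tfrac12\,\mathbb E[w^t(M(W^{t-1}-\xi))].$$
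Combining the last two displays with $2\,\mathbb E\|\xi\|_1=\Gamma$ proves the claim. ∎

The second lemma bounds the cost of an epoch.

**Lemma B.2.** If $J\le2\cdot3^n$, then $\mathbb E\sum_{t=1}^\tau f_t(S^t)\le9\Gamma/\alpha$.

*Proof.* Before round $\tau$, we have $\Phi<\Gamma$. One round increases $\Phi$ by at most $n+1\le\Gamma/2$. Hence there is a deterministic index $j$ whose final values satisfy $c_j+\min_{S\in\mathcal C}W_j(S)\le3\Gamma/2$. By Eq. (2) and Lemma B.1,
$$\mathbb E[L_j]\le c_j+\frac1\alpha\Bigl(2\min_{S\in\mathcal C}W_j(S)+\Gamma\Bigr)\le\frac{4\Gamma}\alpha.$$
For fixed losses in $[0,1]$, exponential weights with rate one has expected loss at most $(\min_{j'}L_{j'}+\ln J)/(1-e^{-1})$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.4). We apply this bound conditionally on $\xi$. Since $2\ln J\le\Gamma$, the expected cost is at most $2\,\mathbb E[L_j]+2\ln J\le9\Gamma/\alpha$. ∎

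## C Regret Analysis for Algorithm 2

We prove two lemmas on the budget rule and then deduce Theorem 4.1 and Corollary 4.3.

### C.1 Technical lemmas

Fix admissible costs $f_1,\dots,f_\tau$ and run the rule in Eq. (3) on all of them. Let $G_i$ denote the final value of the $i$-th counter, and define the affine function
$$U(S)=\sum_{t=1}^\tau\bigl(f_t(R^t)+w^t(S)\bigr).$$
The first lemma holds for every choice of budgets.

**Lemma C.1.** The value $G_i$ depends on the budgets only through $b_1,\dots,b_{i-1}$. Moreover, for every $S\subseteq[n]$,
$$\sum_{i\in S}\min\{b_i,G_i\}\le\frac1\alpha\sum_{t=1}^\tau f_t(S),\tag{5}$$
$$U(S)\le n+\sum_{i=1}^nb_i+\sum_{i\in S}(G_i-b_i)^+.\tag{6}$$

*Proof.* The sequence $(g^t_i)_t$ is determined by the sets $R^t\cap[i-1]$. The rounds in which $i\in R^t$ are determined by that sequence and by $b_i$. The first claim follows by induction on $i$.

Let $s_i=\sum_{t:\,i\in R^t}g^t_i$. Counters do not decrease, so the rounds with $i\in R^t$ form an initial segment. If this segment contains all rounds, then $s_i=G_i$. Otherwise, $s_i\ge b_i$. Each increment is at most one, so in both cases
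$$\min\{b_i,G_i\}\le s_i\le b_i+1.$$
By Eq. (1), we have $\sum_{i\in S}s_i=\sum_tg^t(S\cap R^t)\le\frac1\alpha\sum_tf_t(S)$, which gives Eq. (5). Eq. (1) also gives $\sum_tf_t(R^t)=\sum_is_i$. Finally, $\sum_tw^t_i=G_i-s_i\le(G_i-b_i)^+$. These two facts give Eq. (6). ∎

The second lemma is the main step. We tilt the budgets toward the elements of $S$ with large counters. Eq. (5) limits the total size of the successful tilts, and this bounds the likelihood ratio.

**Lemma C.2.** Suppose that $\sum_{t=1}^\tau f_t(S)\le\alpha V$ and that the budgets are drawn from Eq. (4). Then
$$\mathbb P\Bigl(U(S)\le n+14V\sqrt{n/r}\Bigr)\ge\tfrac12\,3^{-r}.$$

*Proof.* Let $a_i=rG_i/V$, which is a function of $Z_1,\dots,Z_{i-1}$. For every outcome $Z$, Lemma C.1 gives
$$\sum_{i\in S}\min\{p+Z_i,a_i\}\le r\tag{7}$$
and $U(S)\le n+\frac VrX$, where
$$X=\sum_{i=1}^n(p+Z_i)+\sum_{i\in S}(a_i-p-Z_i)^+.$$
Set $k_i=\lfloor a_i\rfloor$ for $i\in S$ and $k_i=0$ for $i\notin S$. Eq. (7) implies that, for every outcome,
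$$K:=\sum_{i=1}^nk_i\,\mathbf 1(Z_i=k_i)\le r.\tag{8}$$
Define a second law $\mathbb Q$ by generating $Z_1,\dots,Z_n$ in order. If $k_i=0$, draw $Z_i$ from its original law. If $k_i\ge1$, set $Z_i=k_i$ with probability $p$, and otherwise draw $Z_i$ from its original law.

**Bounding the likelihood ratio.** If $k_i\ge1$ and $Z_i=k_i$, the ratio of the conditional probabilities of $Z_i$ under $\mathbb Q$ and $\mathbb P$ is
$$\frac{p+(1-p)p2^{-k_i}}{p2^{-k_i}}\le2^{k_i}+1\le3^{k_i}.$$
In every other case, the conditional probability under $\mathbb Q$ is at most that under $\mathbb P$. Multiplying over $i$ and using Eq. (8) shows that $\mathbb Q(A)\le3^r\,\mathbb P(A)$ for every event $A$.

**Bounding $X$ under $\mathbb Q$.** Since $k_i$ is determined before $Z_i$ is drawn, we have
$$p\,\mathbb E_{\mathbb Q}\sum_ik_i\le\mathbb E_{\mathbb Q}[K]\le r.$$
The original law of $Z_i$ has mean $2p$, so
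$$\mathbb E_{\mathbb Q}\sum_i(p+Z_i)\le3np+p\,\mathbb E_{\mathbb Q}\sum_ik_i\le3np+r.$$
We next claim that, for $i\in S$,
$$(a_i-p-Z_i)^+\le2k_i+\frac1p\min\{p+Z_i,a_i\}.$$
If $a_i\ge1$, the left side is at most $a_i\le2k_i$. If $a_i<1$ and the left side is positive, then it is less than one, while the minimum on the right is at least $p$. This proves the claim. Summing over $i\in S$ and using Eq. (7) yields
$$\mathbb E_{\mathbb Q}[X]\le3np+r+\frac{3r}p=6\sqrt{nr}+r\le7\sqrt{nr}.$$

By Markov's inequality, the event $X\le14\sqrt{nr}$ has $\mathbb Q$-probability at least $1/2$. Its $\mathbb P$-probability is therefore at least $3^{-r}/2$. On this event, $U(S)\le n+14V\sqrt{n/r}$. ∎

### C.2 Proof of Theorem 4.1

In each round, each of the $J$ rules needs $O(n)$ value queries and two oracle calls. This gives the stated query bounds.

Let $N$ be the number of epochs that start by round $T$. The boundaries of the epochs depend only on the costs and the budgets. Conditioning on all budgets and applying Lemma B.2 gives
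$$\mathbb E\sum_{t=1}^Tf_t(S^t)\le\frac{9\Gamma}\alpha\,\mathbb E[N].\tag{9}$$

Consider an epoch that starts in round $t_0$, and condition on the budgets of all earlier epochs. Let $t_1\in\{t_0-1,\dots,T\}$ be the largest index with $\sum_{t=t_0}^{t_1}f_t(S_\star)\le\alpha V$. This index does not depend on the budgets of the current epoch. Call the epoch *good* if one of its rules, when run on $f_{t_0},\dots,f_{t_1}$, has $U(S_\star)<\Gamma$.

Our choice of $V$ gives $n+14V\sqrt{n/r}=n+\Gamma/2<\Gamma$. By Lemma C.2, the epoch is good with conditional probability at least
$$1-\bigl(1-\tfrac123^{-r}\bigr)^J\ge1-e^{-1}\ge\tfrac12.$$
Summing over the epochs shows that $\mathbb E[N]$ is at most twice the expected number of good epochs.

In a good epoch, $\Phi<\Gamma$ holds through round $t_1$. If $t_1=T$, the epoch is the last one. Otherwise it contains round $t_1+1$, so $S_\star$ pays more than $\alpha V$ during it. Hence there are at most $1+\mathrm{OPT}/(\alpha V)$ good epochs. Substituting into Eq. (9) gives
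$$\mathbb E\sum_{t=1}^Tf_t(S^t)\le\frac{18\Gamma}\alpha+\frac{18\Gamma}{\alpha^2V}\,\mathrm{OPT}=\frac{72n^2}\alpha+\frac{504}{\alpha^2}\sqrt{\frac nr}\,\mathrm{OPT}.\qquad∎$$

### C.3 Proof of Corollary 4.3

Consider the scales $\lambda=2^kf(\{i\})$, where $f(\{i\})>0$ and $0\le k\le\lceil\log_2n\rceil$. For each scale, let $E_\lambda=\{i:f(\{i\})\le\lambda\}$. By subadditivity, the function $A\mapsto f(A\cap E_\lambda)/(n\lambda)$ is admissible with $\alpha=1$.

Run the budget rule on $n^2$ copies of this function, for each of $4n3^r$ independent budget vectors drawn from Eq. (4) with $V=n$. Each run gives an affine function with nonnegative coefficients,
$$u(A)=\frac\lambda nU(A)+\sum_{i\in A\setminus E_\lambda}f(\{i\}).$$
Eq. (2) shows that $\frac\lambda nU(A)\ge f(A\cap E_\lambda)$, so $u\ge f$ by subadditivity. Let $\hat f$ be the minimum of all these functions and of $A\mapsto\sum_{i\in A}f(\{i\})$. Then $\hat f\ge f$, and $\hat f(S)=0$ whenever $f(S)=0$.

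Now fix $S$ with $f(S)>0$. Since $f(S)$ lies between $\max_{i\in S}f(\{i\})$ and $n$ times this value, some scale satisfies $f(S)\le\lambda\le2f(S)$. At this scale, $S\subseteq E_\lambda$, and the total cost of $S$ over the $n^2$ copies is at most $n=V$. By Lemma C.2, except with probability $(1-3^{-r}/2)^{4n3^r}\le e^{-2n}$, some run has $U(S)\le15n\sqrt{n/r}$. For that run,
$$u(S)\le15\lambda\sqrt{n/r}\le30\sqrt{n/r}\,f(S).$$
A union bound over $S$ gives failure probability at most $2^ne^{-2n}\le2^{-n}$. ∎

## D Regret Analysis for Algorithm 3

We show that every closed epoch supplies an approximate subgradient and then count the epochs.

### D.1 Technical lemma

**Lemma D.1.** At the end of every closed epoch, the function $\ell$ is well defined and satisfies
$$\|\nabla\ell\|\le1,\qquad\ell(x)\ge\theta,\qquad\ell(\chi_S)\le\frac{2F(S)}{\alpha\Gamma}\quad\text{for all }S\in\mathcal C.$$

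*Proof.* Suppose first that $F(B)\ge\Gamma/2$. Summing Eq. (1) over the epoch gives $g(B)=F(B)$ and $g(S\cap B)\le F(S)/\alpha$. Thus $\nabla\ell$ is a probability vector supported on $B$, and $x_i\ge\theta$ on $B$. This proves the first two claims. The third follows from $\ell(\chi_S)\le F(S)/(\alpha F(B))$.

Suppose next that $F(B)<\Gamma/2$. The epoch has closed, so $F(B)+D\ge\Gamma$ and hence $D>\Gamma/2$. If some $S\in\mathcal C$ avoided $H$ and had $|S\setminus B|\le\kappa$, then $\sum_{i\in S\setminus B}F(\{i\})<D$. This contradicts the definition of $D$. The second alternative of Definition 4.5 therefore holds, and $y$ exists.

We have $\|\nabla\ell\|\le\|y\|_1/\kappa\le1$. Since $y$ vanishes on $B$ and $x_i<\theta$ outside $B$, we have $y^\top x\le\theta\kappa=1/2$. Thus $\ell(x)\ge1/(2\kappa)=\theta$.

Finally, let $S\in\mathcal C$. If $S$ avoids $H$, then $\ell(\chi_S)\le0$. If $S$ meets $H$, monotonicity gives $F(S)\ge D/\kappa\ge\Gamma/(2\kappa)$, so $\ell(\chi_S)\le1/\kappa\le2F(S)/\Gamma$. ∎

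### D.2 Proof of Theorem 4.7

The epochs and the iterates are deterministic. Let $N$ be the number of closed epochs, and let $x^k$, $F_k$ and $\ell_k$ belong to the $k$-th of them. Set $z=\chi_{S_\star}$. The projection is nonexpansive and $\ell_k$ is affine, so Lemma D.1 gives
$$\begin{aligned}\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-2\theta\bigl(\ell_k(x^k)-\ell_k(z)\bigr)+\theta^2\\&\le\|x^k-z\|^2-\theta^2+\frac{4\theta F_k(S_\star)}{\alpha\Gamma}.\end{aligned}$$
Summing over $k$ and using $\|x^1-z\|^2\le n$ yields
$$N\le\frac n{\theta^2}+\frac{4\,\mathrm{OPT}}{\alpha\Gamma\theta}=4n\kappa^2+\frac{8\kappa\,\mathrm{OPT}}{\alpha\Gamma}.$$
There are at most $N+1$ epochs. By Lemma B.2,
$$\mathbb E\sum_{t=1}^Tf_t(S^t)\le\frac{9\Gamma(N+1)}\alpha\le\frac{72\kappa}{\alpha^2}\,\mathrm{OPT}+\frac{180\kappa^2n^3}\alpha.$$
The running time follows from the discussion after Definition 4.5. ∎

## E Proofs for Section 5

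### E.1 Technical lemma

**Lemma E.1.** Let $k$ and $h$ be positive integers, and suppose that every member of $\mathcal C$ has at least $k$ elements. Suppose also that a random $Y\in\mathcal C$ satisfies $\mathbb P(|A\cap Y|>h)\le\delta$ for every fixed $A$ with $|A|\le k$. Then every algorithm that plays or queries at most $1/(2\delta)$ sets has $\mathbb E[\mathcal R_{k/(4h)}(T)]\ge T/4$ on some constant sequence of admissible submodular costs.

*Proof.* Define
$$f^0(A)=\tfrac1k\min\{|A|,k\},\qquad f^Y(A)=\tfrac1k\min\bigl\{|A\setminus Y|+\min\{|A\cap Y|,h\},\,k\bigr\}.$$
Both are scaled matroid rank functions, so they are admissible and submodular. We also have $f^Y\le f^0$ and $f^Y(Y)\le h/k$.

Given $A$, fix a subset $A'\subseteq A$ of size $\min\{|A|,k\}$. If $|A'\cap Y|\le h$, then $f^Y(A)\ge f^Y(A')=f^0(A)$. Hence $\mathbb P(f^Y(A)\ne f^0(A))\le\delta$.

Fix the algorithm's random seed and run it against $f^0$. The sets that it plays or queries do not depend on $Y$. With probability at least $1/2$, the function $f^Y$ agrees with $f^0$ on all of them. In that event, the run against $f^Y$ is identical and every play costs one.

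The expected cost against $f^Y$ is therefore at least $T/2$, while $\frac k{4h}\mathrm{OPT}\le T/4$. Averaging over the seed and then fixing a suitable $Y$ proves the claim. ∎

### E.2 Proof of Theorem 5.1

If $X$ is a sum of independent indicators with $\mathbb E[X]\le r$, then
$$\mathbb P(X\ge6r)\le e^{-6r}\,\mathbb E[e^X]\le e^{(e-7)r}\le2^{-6r}.\tag{10}$$

For the first case, let $k=rm$ and split the ground set into $k$ groups of size $m$. For cuts, the groups are the $k$ paths. Every feasible set has at least $k$ elements. Let $Y$ contain one independent uniform element from each group, so that $Y\in\mathcal C$. If $|A|\le k$, then $|A\cap Y|$ is a sum of independent indicators with mean at most $k/m=r$. Lemma E.1 applies with $h=6r$ and $\delta=2^{-6r}$, and $k/(4h)=m/24$.

For the second case, let $k=rm^2$. Take $k+1$ layers of $m$ vertices and join consecutive layers completely. Join the source to the first layer and the last layer to the sink. Every source–sink path has at least $k$ edges. Let $Y$ be the path through one independent uniform vertex of each layer.

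Each edge between layers lies in $Y$ with probability $m^{-2}$. Among the $k$ edges of $Y$ between layers, those in odd positions are independent, and so are those in even positions. For $|A|\le k$, we apply Eq. (10) to both groups and add the two terminal edges. This gives $\mathbb P(|A\cap Y|>14r)\le2^{1-6r}$. Lemma E.1 applies with $h=14r$ and $\delta=2^{1-6r}$, and $k/(4h)=m^2/56$.

In both cases, $2^{4r}\le1/(2\delta)$. ∎

### E.3 Proof of Theorem 5.3

For the first part, we use the reduction of Joulani et al. (2013). Assign each round to the first copy of the algorithm that is not waiting for feedback, and create a new copy if necessary. At most $d$ copies are waiting at the start of a round, so at most $d+1$ copies are created. The assignment depends only on the delays, so each copy faces a fixed subsequence of the costs without delay. The optimal costs of these subsequences sum to at most $\mathrm{OPT}$. Adding the guarantees of the copies proves the claim.

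For the second part, let $Y$ be a uniformly random set of size $n/2$, and let $f_t(A)=\min\{|A\setminus Y|,1\}$ for all $t$. Then $\mathrm{OPT}=0$, and every feasible set other than $Y$ costs one. Fix the algorithm's seed and consider the $T$ sets that it plays when every observation equals one. With probability at least $1/2$, none of them is $Y$, and in that event the algorithm pays $T$. Averaging over the seed and then fixing a suitable $Y$ completes the proof. ∎
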